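# Online Energy Budgeting Without Slack: The Optimal Price of an Arbitrarily Small Budget Violation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center under a long-term energy cap must ration energy before it knows its workload. Islam, Ren and Quan compared an online algorithm for this task with a $T$-step lookahead policy, but their bound on excess energy grows linearly with the number of slots $K$. We show that the excess can be made arbitrarily small, and we determine what this costs. We assume that per-slot cost and energy lie in $[0,1]$ and are observed before each decision. We also assume a known block length $\tau$ such that every block can be served within its share of the budget, possibly with no slack. For any $0<U\le\sqrt{K\tau}$, our deterministic algorithm exceeds the budget by at most $U$. Its total cost is within $O(\sqrt{KT\Lambda})$ of the lookahead policy, where $\Lambda=\ln(e+\sqrt{KT}/U)$, for all multiples $T$ of $\tau$ at once. For $T\ge2$ and $U\le10^{-6}\sqrt{KT}$, we prove a matching lower bound $\Omega(\min\{K,\sqrt{KT\Lambda}\})$ over general bounded decision sets. If $T$ is known, the optimal cost gap over this class is $(1+o(1))\sqrt{KT\Lambda/2}$ when $T,\Lambda\to\infty$ and $\Lambda=o(K/T)$.**

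## I. Introduction

Carbon targets and utility contracts limit the energy that a data center may draw over a month or a year. The operator, however, sets processor speeds and virtual machine (VM) allocations every few minutes, with little knowledge of later demand. Islam, Ren and Quan [1] called this problem *energy budgeting* and proposed eBud, an algorithm driven by a virtual deficit queue. Their main theorem bounds its cost against an oracle that sees $T$ slots ahead and meets the budget in every frame of $T$ slots.

That theorem leaves the cap loosely enforced: its bound on the excess energy *per slot* does not vanish as the budgeting period grows. Without queue resets, the same method gives a total cost gap $O(KT/V)$ and a total excess $O(\sqrt{K(T+V)})$, where $V$ is a control parameter [2], [3]. A cost gap of order $\sqrt{KT}$ then comes with an excess bound of order $K^{3/4}T^{1/4}$. Recent algorithms enforce a hard budget [4]–[6], but they rely on an action that consumes nothing. A data center that must serve its workload has no such action.

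In this paper, we keep the boundedness and feasibility assumptions of [1] and replace the deficit queue by an energy reserve whose price grows as it empties. Given one feasible frame length $\tau$, our algorithm, rBud (reserve Budgeting), keeps the total excess below a chosen tolerance. For instance, an excess of $1/K$ is compatible with a cost gap $O(\sqrt{KT\log K})$, simultaneously for every multiple $T$ of $\tau$. For a known $T$, we also obtain the opposite branch of the tradeoff, where the cost gap is tiny, and an asymptotically exact constant on the first branch. For $T\ge2$ and small tolerances, worst-case lower bounds over general bounded decision sets match these results.

Sections II and III give the model and the benchmark. Section IV presents rBud and its guarantees, and Section V gives the lower bounds. Section VI discusses related work and Section VII concludes. Proofs are in the appendices.

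## II. Model

The budgeting period consists of slots $t=0,\dots,K-1$, and the total energy budget is $Z$.

### A. Data Center

In [1], the operator observes the arrival rates and the electricity price at the start of each slot. It then selects discrete server speeds and VM allocations, subject to peak power, capacity and utilization limits. The decision determines an operational cost (electricity plus weighted delay) and an energy consumption.

### B. Decision Sets

Only these two quantities enter our analysis. Let $S_t$ be the nonempty compact set of (cost, energy) pairs available in slot $t$. The operator sees $S_t$ and picks $(g_t,p_t)\in S_t$. The sets may be nonconvex and may vary arbitrarily over time.

## III. Problem Formulation

### A. Objective and Constraint

The operator seeks a small total cost $\sum_tg_t$ and a small budget violation
$$\mathrm{Viol}=\sum_tp_t-Z .$$
We write $\rho=Z/K$ and use the two assumptions of [1].

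*Boundedness assumption:* After rescaling, $S_t\subseteq[0,1]^2$ and $\rho\in[0,1]$.

*Feasibility assumption:* For a given divisor $\tau$ of $K$, each of the $K/\tau$ consecutive *blocks* of $\tau$ slots admits decisions with total energy at most $\rho\tau$. We call such an instance *$\tau$-feasible*.

The inequality may be tight, so no Slater condition is assumed.

### B. Offline Problem Formulation

A *schedule* $\mathcal P$ partitions the period into intervals, called frames, each a union of blocks. Let $\mathrm{OPT}(\mathcal P)$ be the least total cost of decisions that use at most $\rho|F|$ energy in every frame $F$. Define
$$\mathrm{Reg}(\mathcal P)=\sum_tg_t-\mathrm{OPT}(\mathcal P),\qquad D(\mathcal P)=\sum_{F\in\mathcal P}|F|^2 .$$

**$T$-step lookahead algorithm.** The benchmark of [1] has $R=K/T$ frames of length $T$. In this case $D=KT$ and $\mathrm{OPT}=T\sum_rG_r^*$, where $G_r^*$ is the optimal average cost of frame $r$. We denote the regret by $\mathrm{Reg}_T$.

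Theorem 1 of [1] takes $\tau=T$. For constant $V$, it states
$$\mathrm{Reg}_T\le\frac{K\,C(T)}{V},\qquad \mathrm{Viol}\le\frac KR\sum_r\sqrt{\frac{C(T)+V(G_r^*-g_{\min})}{T}},$$
where $C(T)=\Theta(T)$ and $g_{\min}$ is the least per-slot cost. The second bound is $\Omega(K)$ for every $V$.

Our bounds are expressed through
$$\Psi(x,u)=\sqrt{x\ln\left(e+\sqrt x/u\right)} .$$
This function increases in $x$. It satisfies $\Psi(a^2x,au)=a\Psi(x,u)$ and $\Psi(x,u/2)\le\sqrt2\,\Psi(x,u)$, and $u\le\Psi(x,u)$ whenever $u\le\sqrt x$.

## IV. Online Energy Budgeting

### A. rBud

The algorithm is assembled from copies of one rule.

**Reserve rule.** Round $k=1,\dots,n$ has a compact set $M_k\subseteq[0,1]^2$, a weight $w_k>0$ and an allowance $b_k\in[0,1]$. Some $(g,p)\in M_k$ must satisfy $p\le b_k$. Given a parameter $V$ and an initial reserve $B_1>0$, the rule sets $y_k=Vw_k/B_k$ and chooses $(g_k,p_k)\in M_k$ to minimize
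$$g+(y_k-1)^+p. \tag{1}$$
It *charges* $c_k=p_k$ if $y_k\ge1$, and $c_k=1$ otherwise. It then computes the new reserve and an adjusted cost:
$$B_{k+1}=B_k+w_k(b_k-c_k),\qquad f_k=g_k+b_k-c_k. \tag{2}$$
The allowance is needed only after the decision.

The *tuned rule with tolerance $u$* uses $w_k=1$, $B_1=u$ and $V=\max\{20,\,n/\Psi(n,u)\}$.

To *round* a sequence $(\bar g_t,\bar p_t)\in\operatorname{conv}S_t$, run the tuned rule with tolerance $U/2$, one round per slot, with sets $S_t$ and allowances $\bar p_t$.

**Algorithm 1: rBud** (inputs $K,Z,\tau,U$)

1. Set $n=K/\tau$, $u=U/(2\tau)$ and $J=\lceil\log_2n\rceil$. For $j=0,\dots,J$, set $V_j=2^j\max\{20,u\}$, $B^j=2^{-j-1}u$ and $\pi_j=4^{-j}$.
2. At the start of each block, set $w^j=\pi_j\prod_{i>j}(1-\pi_i)$ and $y^j=V_jw^j/B^j$.
3. In each slot, let copy $j$ minimize (1) over $S_t$ using $y^j$. Let $(\bar g_t,\bar p_t)$ be the average of these minimizers with weights $w^j$. Execute the decision given by rounding.
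4. At the end of the block, apply (2) to each copy, using its average cost and energy over the block and the allowance $\rho$. This updates $B^j$ and gives $f^j$.
5. Put $\phi^0=f^0$ and $\phi^j=\pi_jf^j+(1-\pi_j)\phi^{j-1}$. Then, for each $j\ge1$, multiply the odds $\pi_j/(1-\pi_j)$ by $\exp((\phi^{j-1}-f^j)/V_j)$.

**Working principle of rBud.** Costs are bounded, so a copy never spends more than a fraction $2/V_j$ of its reserve in one block. Its reserve therefore stays positive. Its price also changes slowly, except when the reserve grows quickly, and such growth pays for the regret incurred meanwhile. Different values of $V_j$ suit different frame lengths. Step 5 selects among the copies while changing each weight slowly enough to preserve that copy's guarantee.

### B. Performance Analysis

**Theorem 1.** *Suppose that the instance is bounded and $\tau$-feasible, and let $0<U\le\sqrt{K\tau}$. Then rBud satisfies the following.*

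**a.** *For every $k$, the energy used in the first $k$ blocks is at most $\rho k\tau+U$. In particular, $\mathrm{Viol}\le U$.*

**b.** *For all schedules $\mathcal P$ simultaneously,*
$$\mathrm{Reg}(\mathcal P)\le550\,\Psi(D(\mathcal P),U).$$
*In particular, for every multiple $T$ of $\tau$ that divides $K$,*
$$\frac1K\sum_tg_t\le\frac1R\sum_rG_r^*+550\sqrt{\frac TK\ln\Big(e+\frac{\sqrt{KT}}U\Big)} .$$

With $\tau=T$, the hypotheses are those of [1]. With $\tau=1$, a single run competes with every partition of the period. If $Z$ and all energy values are multiples of a meter resolution $\delta\le1$, then $U=\delta/2$ meets the cap exactly.

Some knowledge of a feasible block length is necessary. Take $K$ even and $\rho=1/2$, and offer $(1,0)$ and $(0,1/2)$ in each slot of the first half. If the second half forces $(0,1)$, the instance is $K$-feasible, and $\mathrm{Viol}\le U$ allows at most $2U$ uses of $(0,1/2)$. If the second half instead forces $(0,1/2)$, the instance is $1$-feasible, and the same first-half behavior gives $\mathrm{Reg}_1\ge K/2-2U$.

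For a single known $T$, more can be said.

**Theorem 2.** *Suppose that the instance is bounded and $T$-feasible, with $T$ known. Let $0<U\le\sqrt{KT}$ and $\Lambda=\ln(e+\sqrt{KT}/U)$.*

**a.** *A deterministic online algorithm achieves $\mathrm{Viol}\le U$ and*
$$\mathrm{Reg}_T\le\Big(1+\frac{2+\ln\Lambda}{\Lambda}\Big)\sqrt{\frac{KT\Lambda}2}+256\sqrt{K\Lambda}+U .$$

**b.** *Another deterministic online algorithm achieves $\mathrm{Reg}_T\le U$ and $\mathrm{Viol}\le182\sqrt{KT\Lambda}$.*

### C. Integration with Existing Systems

Problem (1) has the same form as the per-slot problem **P3** of [1]. rBud solves it $J+2=O(\log K)$ times per slot and always executes an actual member of $S_t$.

The algorithms of Theorem 2 need more computation. Part a solves a two-variable convex problem over a set derived from $\operatorname{conv}S_t$. Part b computes $G_r^*$ after each frame ends.

## V. Lower Bounds

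Let $\mathcal I$ be the class of $1$-feasible instances with $\rho=1/2$ and at most two decisions per slot. These instances are $\tau$-feasible for every divisor $\tau$ of $K$.

**Theorem 3.** *Let $T\ge2$ divide $K$, let $0<U\le10^{-6}\sqrt{KT}$, and put $\Lambda=\ln(e+\sqrt{KT}/U)$. Consider any online algorithm, possibly randomized, that knows $K$ and $T$.*

**a.** *If $\mathbb E[\mathrm{Viol}^+]\le U$ on all of $\mathcal I$, then some instance in $\mathcal I$ has*
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{140}\min\{K,\sqrt{KT\Lambda}\}.$$

**b.** *The same holds with $\mathrm{Viol}$ and $\mathrm{Reg}_T$ interchanged.*

**c.** *If $T\to\infty$, $\Lambda\to\infty$ and $\Lambda=o(K/T)$, the bound in part a improves to $(1-o(1))\sqrt{KT\Lambda/2}$.*

Regret and violation are always at most $K$. Hence, in the common range of Theorems 1 and 3, rBud is optimal up to a constant factor for all the frame lengths at once.

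For known $T$, Theorems 2 and 3 determine both branches of the tradeoff. If either quantity is held to $U$, the best guarantee for the other is $\Theta(\min\{K,\sqrt{KT\Lambda}\})$. In the regime of part c, the leading constants of Theorems 2a and 3c agree. Letting $U\to0$ shows that zero violation forces linear regret when energy values are arbitrary reals.

These lower bounds concern the class defined by the two assumptions. We do not claim them for each fixed hardware configuration.

## VI. Related Work

**Lyapunov optimization and lookahead benchmarks.** The lookahead benchmark is due to Neely [2], and [1] applied it to energy budgeting. Liang and Modiano [3] give the drift-plus-penalty tradeoff quoted in Section I for a closely related window model. They also obtain $O(T)$ regret and backlog by replaying past optimal actions. That method needs a finite set of possible events, whose size is treated as a constant.

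**Budget pacing.** Braverman et al. [4] study bandits with a knapsack. They assume a null action and a bounded reward-to-consumption ratio. Their regret bound contains the square root of a given earth mover's radius, which plays the role of $D(\mathcal P)$. Their lower bound uses a random walk of prices, and ours adapts this idea to a multiplicative walk. Under similar assumptions, their later work [5] gives optimal regret against a finite class of pacing experts.

Stradi et al. [6] compete with a per-round spending plan in expectation. They obtain $\tilde O(\sqrt K/\rho_{\min})$ regret, where $\rho_{\min}$ is the smallest planned expenditure, and $\tilde O(K^{3/4})$ when $\rho_{\min}$ is tiny. Replenishable budgets with a null action are treated in [7]. Our bounds depend on neither a slack nor a ratio, and Theorem 3 shows that the logarithm is the price of this.

**Constrained online learning.** When functions are revealed after the decision, [8] treats fixed comparators that are feasible over windows. Nonquadratic potentials avoid Slater's condition in [9], for a fixed comparator that is feasible in every round.

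**Techniques.** Combining two learners while losing almost nothing to a favored one goes back to [10], [11]. Chains of slowly moving combiners appear in [12]. Multiplicative reserve dynamics resemble coin betting [13]. Responding to an optimum computed in hindsight, as in Theorem 2b, is in the spirit of [14]. A per-round minimax step, as in Theorem 2a, is also used in [5].

## VII. Conclusion

Under boundedness and a known feasible block length, an energy cap can be met to any positive tolerance without slack. The cost gap grows only as the square root of the logarithm of the inverse tolerance. For small tolerances and $T\ge2$, this is optimal in the worst case over bounded decision sets. The study is theoretical: we ran no simulations, and apart from the leading term of Theorem 2a, the constants are not optimized.

## Appendix A: The Reserve Rule

**Lemma 1.** *Let $V\ge20$. The reserve rule keeps $B_k>0$ for all $k$.*

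*Suppose also that $|\ln(w_{k+1}/w_k)|\le4/V$ for all $k$. Partition the rounds into intervals $F$ and put $d=\sum_F|F|^2$. Let $(g_k^*,p_k^*)\in\operatorname{conv}M_k$ satisfy $\sum_Fp_k^*\le\sum_Fb_k$ for every $F$. Then*
$$\sum_kf_k\le\sum_kg_k^*+V\ln\frac{B_{n+1}}{B_1}+\frac{180\,d}V .$$

*Proof.* The pair $(f_k,c_k)$ minimizes $f+y_kc$ over
$$X_k=\{(g+b_k-c,\;c):(g,p)\in\operatorname{conv}M_k,\ p\le c\le1\}.$$
First coordinates in $X_k$ lie in $[b_k-1,b_k+1]$.

Let $l_k$ be the least energy in $M_k$. Put $s_k=b_k-l_k\ge0$ and $z_k=y_k(b_k-c_k)$. Comparing with a point of $X_k$ that has $c=l_k$ gives $y_k(c_k-l_k)\le2$. Therefore
$$0\le y_ks_k\le z_k+2. \tag{3}$$
By induction, $B_{k+1}=B_k(1+z_k/V)>0$. Moreover,
$$\zeta_k:=V\ln(B_{k+1}/B_k)\ge V\ln(1-2/V)\ge-3 .$$

Fix an interval $F$ of $m$ rounds. All sums below are over $F$. Since $\sum p_k^*\le\sum b_k\le m$, we can choose $c_k^*\in[p_k^*,1]$ with $\sum c_k^*=\sum b_k$. Put $f_k^*=g_k^*+b_k-c_k^*$, so that $(f_k^*,c_k^*)\in X_k$ and $\sum f_k^*=\sum g_k^*$.

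Let $A=\sum(f_k-f_k^*)$ and $\Delta=\sum\zeta_k$. Then $A\le2m$ and $\Delta\ge-3m$. It suffices to prove
$$A\le\Delta+180\,m^2/V. \tag{4}$$
This is immediate if $\Delta\ge2m$. If $m\ge V/10$, then $A\le\Delta+5m\le\Delta+50m^2/V$.

Now assume $\Delta<2m$ and $m<V/10$. The negative parts of the $\zeta_k$ sum to at most $3m$, so their positive parts sum to at most $5m$. Hence $\zeta_k/V\le1/2$ and $\sum\zeta_k^2\le34m^2$. Using $z_k=V(e^{\zeta_k/V}-1)$ and $e^x\le1+x+x^2$ for $x\le1$, we get
$$\sum z_k\le\Delta+34m^2/V\le6m. \tag{5}$$
By (3), $\sum y_ks_k\le8m$.

Within $F$, $\ln B_k$ varies by at most $5m/V$ and $\ln w_k$ by at most $4m/V$. Thus
$$y_{\max}/y_{\min}\le e^{9m/V}\le1+18m/V .$$
Optimality of $(f_k,c_k)$ gives
$$f_k-f_k^*\le y_k(c_k^*-c_k)=z_k+y_k(c_k^*-l_k)-y_ks_k .$$
The numbers $c_k^*-l_k$ are nonnegative and sum to $\sum s_k$. Consequently,
$$A\le\sum z_k+(y_{\max}-y_{\min})\sum s_k\le\sum z_k+\frac{18m}V\sum y_ks_k\le\Delta+\frac{(34+144)m^2}V .$$
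This proves (4). Summing over the intervals finishes the proof. ∎

We will repeatedly use the elementary bound
$$V\ln(B/B_1)-B\le V\ln(V/B_1)-V\qquad(B>0). \tag{6}$$

**Lemma 2.** *Let $(g_k^*,p_k^*)\in\operatorname{conv}M_k$ satisfy $p_k^*\le b_k$ for all $k$. The tuned rule with tolerance $u$ has $\sum p_k\le\sum b_k+u$ on every prefix of rounds, and*
$$\sum_kg_k\le\sum_kg_k^*+181\,\Psi(n,u)+u .$$

*Proof.* The first claim follows from $p_k\le c_k$ and positivity of the reserve.

Write $\Psi=\Psi(n,u)$. If $n/\Psi<20$, the cost difference is at most $n<20\Psi$.

Otherwise $V=n/\Psi\le\sqrt n$. By (2), $\sum g_k=\sum f_k-B_{n+1}+u$. Lemma 1 with singleton intervals, together with (6), bounds the cost difference by $V\ln(V/u)+180n/V+u$. Here $V\ln(V/u)\le V\ln(e+\sqrt n/u)=\Psi$ and $n/V=\Psi$. ∎

Taking $(\bar g_t,\bar p_t)$ as the comparator shows that rounding satisfies
$$\sum p_t\le\sum\bar p_t+\frac U2\ \text{ on every prefix},\qquad \sum_tg_t\le\sum_t\bar g_t+181\,\Psi\Big(K,\frac U2\Big)+\frac U2. \tag{7}$$

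## Appendix B: Proof of Theorem 1

Let $M_k$ be the set of average (cost, energy) pairs achievable in block $k$. Objective (1) is linear, so slotwise minimization minimizes it over $M_k$. Copy $j$ therefore runs the reserve rule with weights $w_k^j$ and allowances $\rho$. The requirement on $M_k$ is exactly $\tau$-feasibility.

Since $\pi_0=1$, we have $\sum_jw_k^j=1$ and $\phi_k^J=\sum_jw_k^jf_k^j$. The initial reserves sum to at most $u$.

**Part a.** All reserves stay positive by Lemma 1. Summing (2) over the copies and the first $k$ blocks gives
$$\sum_{k'\le k}\sum_jw_{k'}^jc_{k'}^j\le\rho k+u .$$
Charges are at least the energies, so $\sum\bar p_t\le\rho k\tau+U/2$ over these blocks. Now apply (7).

**Part b.** *Stability of the weights.* All $f_k^j$ and $\phi_k^j$ lie in $[\rho-1,\rho+1]$. The log-odds of $\pi_i$ thus move by at most $2/V_i$ per block. Both $\ln\pi_i$ and $\ln(1-\pi_i)$ are $1$-Lipschitz in the log-odds. Hence
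$$|\ln(w_{k+1}^j/w_k^j)|\le\sum_{i\ge j}2/V_i\le4/V_j,$$
and Lemma 1 applies to each copy.

*Combining the copies.* Level $i$ of Step 5 is exponential weighting of two experts, with losses $f^i$ and $\phi^{i-1}$ and rate $1/V_i$. By Hoeffding's lemma, the logarithm of the total unnormalized weight changes by at most $-\phi_k^i/V_i+1/(2V_i^2)$ in block $k$. So its regret to an expert of prior weight $q$ is at most $V_i\ln(1/q)+n/(2V_i)$ (see [15]).

Use the prior $1-4^{-i}$ at every level $i>j$, and the prior $4^{-j}$ at level $j$ if $j\ge1$. Since
$$\sum_{i\ge1}V_i\ln\frac1{1-4^{-i}}\le\frac43\sum_{i\ge1}V_i4^{-i}=\frac43V_0,$$
we obtain
$$\sum_k\phi_k^J\le\sum_kf_k^j+\Big(j\ln4+\frac43\Big)V_j+\frac n{V_j}. \tag{8}$$

*Returning to the true cost.* By (2) and positivity of the reserves,
$$\frac1\tau\sum_t\bar g_t=\sum_k\phi_k^J-\sum_i(B_{n+1}^i-B_1^i)\le\sum_k\phi_k^J-B_{n+1}^j+u. \tag{9}$$
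Fix a schedule $\mathcal P$ and put $d=D(\mathcal P)/\tau^2$, so that $n\le d\le n^2$. Apply Lemma 1 to copy $j$, with the block averages of the optimal decisions as comparator. Combine the result with (6), (8) and (9), and use
$$B_1^j=2^{-j-1}u,\qquad j\ln2\le\ln(V_j/u),\qquad u\le V_j .$$
For every $j$, this gives
$$E:=\frac1\tau\Big(\sum_t\bar g_t-\mathrm{OPT}(\mathcal P)\Big)\le V_j\Big(4\ln\frac{V_j}u+3\Big)+\frac{181\,d}{V_j}. \tag{10}$$

*Choosing the scale.* Put $\lambda=\ln(e+\sqrt d/u)\ge1$, $\Psi=\sqrt{d\lambda}$ and $V^*=\sqrt{d/\lambda}\le n$. If $V^*<20$, then $E\le n\le d\le20\Psi$.

Otherwise take the least $j$ with $V_j\ge V^*$, which exists because $V_J\ge20n$. There are two cases.

- If $V_j<2V^*$, then $\ln(V_j/u)\le\lambda+\ln2$, and (10) gives $E\le201\Psi$.
- If not, then $j=0$ and $V_0=u\le\sqrt n\le\Psi$, and (10) gives $E\le184\Psi$.

In all cases $\tau E\le201\,\Psi(D,U/2)$, where $D=D(\mathcal P)$. Since $D\ge K\tau\ge\max\{K,U^2\}$, rounding adds at most $182\,\Psi(D,U/2)$ by (7). Finally, $383\sqrt2<550$. ∎

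## Appendix C: Proof of Theorem 2

**Part a.** Set
$$\alpha=1/\Lambda,\qquad\eta=\sqrt{8\Lambda/R},\qquad\kappa=\eta^2(1+\alpha)^2/8,\qquad B_0=u=U/(2T).$$
For each slot define the compact convex set
$$X_t=\{(g+\alpha(\rho-c),\;c):(g,p)\in\operatorname{conv}S_t,\ p\le c\le1\}.$$
Its first coordinates lie in an interval of length $1+\alpha$.

In a slot $t$ of frame $r$, given $B_r>0$, choose $(f_t,c_t)\in X_t$ such that
$$e^{\eta(f_t-f^*)-\kappa}+\frac{c_t-c^*}{B_r}\le1\qquad\text{for all }(f^*,c^*)\in X_t. \tag{11}$$

Such a point exists. For any distribution of $(f^*,c^*)$ on $X_t$, take $(f_t,c_t)$ to be its mean. By Hoeffding's lemma, the left side of (11) then has expectation at most $1$. This expectation is convex and continuous in $(f_t,c_t)$, and linear and weakly continuous in the distribution. Sion's minimax theorem [16] therefore gives one point that works for all distributions.

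Let $(\bar g_t,\bar p_t)\in\operatorname{conv}S_t$ be a point that generates $(f_t,c_t)$, and execute the rounded decisions. After the frame, set $B_{r+1}=B_r+\rho-\frac1T\sum c_t$.

Take the optimal lookahead decisions $(g_t^*,p_t^*)$ of frame $r$. Choose $c_t^*\in[p_t^*,1]$ with $\sum c_t^*=\rho T$, and put $f_t^*=g_t^*+\alpha(\rho-c_t^*)$. Then $\sum f_t^*=TG_r^*$. Averaging (11) over the frame and applying Jensen's inequality gives
$$\exp\Big(\eta\Big(\frac1T\sum f_t-G_r^*\Big)-\kappa\Big)\le\frac{B_{r+1}}{B_r}. \tag{12}$$
In particular, $B_{r+1}>0$. Hence $\sum_t\bar p_t\le Z+U/2$, and (7) gives $\mathrm{Viol}\le U$.

Now take logarithms in (12) and sum over the frames. Use $\sum_t\bar g_t=\sum_tf_t-\alpha T(B_R-u)$ and maximize over $B_R>0$. This yields
$$\sum_t\bar g_t-T\sum_rG_r^*\le\frac T\eta\ln\frac1{\alpha\eta u}+\frac{K\eta(1+\alpha)^2}8+\frac U2 .$$
Here $T/\eta=\sqrt{KT/(8\Lambda)}$ and $K\eta/8=\sqrt{KT\Lambda/8}$. Also $1/(\alpha\eta u)=\sqrt{\Lambda/2}\,\sqrt{KT}/U$, whose logarithm is at most $\Lambda+\frac12\ln\Lambda$. The right side is therefore at most
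$$\sqrt{\frac{KT\Lambda}8}\Big(1+\frac{\ln\Lambda}{2\Lambda}+\Big(1+\frac1\Lambda\Big)^2\Big)+\frac U2\le\Big(1+\frac{2+\ln\Lambda}\Lambda\Big)\sqrt{\frac{KT\Lambda}2}+\frac U2 .$$
By (7), rounding adds at most $181\sqrt2\sqrt{K\Lambda}+U/2\le256\sqrt{K\Lambda}+U/2$.

**Part b.** Run the tuned rule with tolerance $U/T$ and one round per frame, with cost and energy interchanged. The set of a round consists of the achievable frame averages, and its allowance is $G_r^*$. Decisions are made slot by slot, and $G_r^*$ is needed only after the frame ends.

The lookahead solution is a valid comparator in Lemma 2, and its average energy is at most $\rho$. Multiplying the conclusions of that lemma by $T$ gives $\mathrm{Reg}_T\le U$ and
$$\mathrm{Viol}\le181\,\Psi(KT,U)+U\le182\sqrt{KT\Lambda}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $\chi_0,\dots,\chi_{R-1}$ be independent uniform signs, and let $0<\sigma\le1/2$. Define $\tilde Y_0=y$ and $\tilde Y_{r+1}=\tilde Y_r(1+\sigma\chi_r)$.

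Let $Y$ be $\tilde Y$ stopped when it leaves the interval $(L,Hy)$, where $2\le L<y$ and $H>1$. Then $Y$ is a martingale with $1\le Y_r\le3Hy/2$.

Frame $r$ is *active* if $Y_r\in(L,Hy)$, and $N$ denotes the number of active frames. An inactive frame offers only $(1/2,1/2)$ in each slot, so it contributes nothing to regret or violation. The two random instances below are independent of the algorithm and belong to $\mathcal I$.

**First construction.** Choose an integer $1\le h<T$ with $L\ge2T/h$, and put $m=T-h$. An active frame is built as follows.

- Each of the first $m$ slots offers $(1,\,1/2)$ and $(0,\,1/2+1/Y_r)$.
- Each of the last $h$ slots forces $(0,\,1/2)$ if $\chi_r=1$, and $(0,\,1/2-m/(hY_r))$ if $\chi_r=-1$.

The lookahead policy pays at most $m$ if $\chi_r=1$, and $0$ if $\chi_r=-1$. Its expected cost is thus at most $m/2$.

Condition on the algorithm's randomness and the signs revealed so far. The mean of $Y_R$ is $Y_r$ during the first $m$ slots and $Y_{r+1}$ during the last $h$. Whatever the algorithm chooses, $g_t+Y_R(p_t-1/2)$ therefore has mean $1$ in each of the first $m$ slots. Its sum over the last $h$ slots has mean $-m(1-\sigma)/2$. Subtracting $m/2$ and summing over the active frames gives
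$$\mathbb E[\mathrm{Reg}_T+Y_R\mathrm{Viol}]\ge\frac{(T-h)\sigma}2\,\mathbb E N. \tag{13}$$

**Second construction.** Put $h'=\lfloor T/2\rfloor$. In an active frame, each of the first $h'$ slots offers the two decisions
$$\Big(\frac12-\frac\xi{4Y_r},\ \frac12+\frac\xi4\Big),\qquad\xi=\pm1 .$$
The next $h'$ slots offer the same decisions with $Y_{r+1}$ in place of $Y_r$. Any remaining slot forces $(1/2,1/2)$. By the same conditioning, every algorithm has
$$\mathbb E\big[Y_R(g_t-\tfrac12)+(p_t-\tfrac12)\big]=0\quad\text{in every slot.}$$

The lookahead policy can take $\xi=1$ in the group with the smaller $Y$ and $\xi=-1$ in the other. This meets the budget exactly and costs $T/2-\frac{h'}4|1/Y_r-1/Y_{r+1}|$. The saving, multiplied by $Y_R$, has conditional mean $\frac{h'}4|Y_{r+1}/Y_r-1|=h'\sigma/4$ at the end of the frame. Hence
$$\mathbb E[Y_R\mathrm{Reg}_T+\mathrm{Viol}]\ge\frac{h'\sigma}4\,\mathbb E N. \tag{14}$$

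**Parts a and b.** Take
$$h=\lceil T/2\rceil,\qquad L=H=4,\qquad y=\frac{\sqrt{KT}}{576\,U},\qquad\sigma=\frac12\min\Big\{1,\sqrt{\frac{\ln y}R}\Big\}.$$
The assumption on $U$ gives $y\ge1700$.

By Doob's maximal inequality, $\tilde Y$ reaches $4y$ with probability at most $1/4$. The process $1/\tilde Y$ is a submartingale with
$$\mathbb E[1/\tilde Y_R]=(1-\sigma^2)^{-R}/y\le e^{2R\sigma^2}/y\le y^{-1/2}.$$
So $\tilde Y$ falls to $4$ or below with probability at most $4y^{-1/2}\le1/4$. Thus $\mathbb EN\ge R/2$.

Since $\lfloor T/2\rfloor\ge T/3$, the right sides of (13) and (14) are both at least
$$\Gamma=\frac{K\sigma}{24}=\frac1{48}\min\{K,\sqrt{KT\ln y}\}\ge\frac{\sqrt{KT}}{48}.$$
We have $0<Y_R\le6y$. By hypothesis, the term multiplied by $Y_R$ therefore has expectation at most $6yU=\sqrt{KT}/96\le\Gamma/2$. The other term has expectation at least $\Gamma/2$, and so does its expectation on some fixed instance.

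Finally, $\Lambda=\ln(e+576y)\le2\ln y$ and $96\sqrt2<140$. This proves both parts.

**Part c.** Fix $\gamma\in(0,1/2)$ and use the first construction with
$$h=\lceil\gamma T\rceil,\qquad L=\frac2\gamma,\qquad H=\frac1\gamma,\qquad y=\frac{\sqrt{KT}}U,\qquad\sigma^2=\frac{2(1-\gamma)\ln y}R .$$
Then $\ln y=(1-o(1))\Lambda\to\infty$ and $\sigma\to0$. We can write
$$\ln\tilde Y_r=\ln y+\frac r2\ln(1-\sigma^2)+\frac12\ln\frac{1+\sigma}{1-\sigma}\sum_{i<r}\chi_i .$$
For $r\le R$, the drift term is at least $-(1-\gamma+o(1))\ln y$. The last term has variance $O(\ln y)$ at $r=R$. By Kolmogorov's inequality, $\tilde Y$ falls to $L$ or below with probability $o(1)$. By Doob's inequality, it reaches $Hy$ with probability at most $\gamma$.

Hence $\mathbb EN\ge(1-\gamma-o(1))R$, and the right side of (13) is at least
$$\big((1-\gamma)^{5/2}-o(1)\big)\sqrt{KT\Lambda/2}.$$
Meanwhile,
$$\mathbb E[Y_R\mathrm{Viol}]\le\tfrac32HyU=\frac3{2\gamma}\sqrt{KT}=o(\sqrt{KT\Lambda}).$$
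Since $\gamma$ can be taken arbitrarily small, part c follows. ∎
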